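\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\title{A Sharp Threshold for Unlearning Two-Layer ReLU Networks\\ with Gradient Ascent and Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to make a neural network forget is to run gradient ascent on the deleted data and then recover by training on the retained data. We ask whether the result is indistinguishable from a network retrained from scratch. For two-layer ReLU networks trained by gradient flow on a high-dimensional Gaussian mixture, with $m$ retained examples per class, we prove that the answer changes sharply at signal-to-noise ratio $\sqrt{2\log m}$. Above the threshold, ascent and recovery return exactly the retrained network, and one ascent step with a little noise already gives certified unlearning with vanishing test error. Below it, for wide networks with small initialization, the procedure still reaches an exact KKT point of the retained max-margin problem, with weights in the span of the retained inputs. Yet a membership test identifies the deleted data with probability tending to one. This happens when a vanishing fraction of the data is deleted, and one deleted example suffices for ratios between $\sqrt{\log m}$ and $\sqrt{2\log m}$. The information is stored in the activation patterns of the \emph{retained} examples, so the same test defeats every algorithm that approximately preserves their hidden features.
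\end{abstract}

\section{Introduction}

Deleting a record from a database does not remove it from the models that were trained on it. Machine unlearning \citep{cao} seeks to remove it at less than the cost of retraining. The accepted standard of success comes from differential privacy: no observer should be able to tell the unlearned model from a model retrained on the retained data \citep{ginart,guo,sekhari}. The methods used in practice are much simpler than those known to meet this standard. They increase the loss on the deleted examples by gradient ascent \citep{golatkar}, and they repair the damage by gradient descent on the retained examples \citep{kurmanji}.

\citet{melamed} analyzed the ascent step in two-layer ReLU networks through the implicit bias of training. A trained network is a Karush--Kuhn--Tucker (KKT) point of a margin maximization problem. They showed that on nearly orthogonal data, one ascent step lands near an approximate KKT point for the retained data. As they point out, this is a necessary condition for unlearning. They left open what a recovery phase adds, and how the KKT criterion relates to membership inference and to differential privacy.

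The difficulty is that a ReLU network has many KKT points. To match retraining, an algorithm must choose among them as training would have chosen, and that choice may itself depend on the deleted data. In this work we determine when it does. Consider a Gaussian mixture with signal-to-noise ratio $\kappa$ and $m$ retained examples per class, and write $\kappa^2=2a\log m$. Our main contributions are:
\begin{itemize}
\item For $a>1$, ascent followed by recovery converges to exactly the retrained network. A single noisy ascent step, with no recovery, is $(\epsilon,\delta)$-indistinguishable from retraining with the same noise, and has vanishing test error (Theorem~\ref{thm:above}).
\item For $0<a<1$, in wide networks with small initialization, ascent and recovery reach an exact KKT point for the retained data, and the network generalizes. Still, its total variation distance from retraining tends to one, and a simple test tells which of two candidate sets was deleted (Theorem~\ref{thm:below}). One deleted example suffices when $a>1/2$, and about $m^{1-2a}$ suffice otherwise. The deleted examples are ordinary random samples.
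\item The negative result holds for \emph{every} algorithm that changes the hidden activations on the retained examples by at most $1/4$, whatever its running time or access to data. Below the threshold, preserving the retained features is incompatible with forgetting.
\item On worst-case nearly orthogonal data, $m$ bits of a single deleted example can be read directly from the recovered network (Theorem~\ref{thm:bits}).
\end{itemize}

\subsection*{Related Work}

Certified unlearning was first developed for convex problems, where the retrained model is unique \citep{guo,sekhari}. Certificates for neural networks have been obtained by noisy clipped fine-tuning \citep{koloskova} and by rewinding to a checkpoint \citep{mu}. Theorem~\ref{thm:above} certifies the ascent step of \citet{melamed} itself and bounds the resulting test error.

Several failures of gradient-based unlearning are known. \citet{ascent} show that descent--ascent can move away from the retrained solution in logistic regression, and give a toy example in which fine-tuning is trapped in a worse local minimum. \citet{yu} show that the outcome of local unlearning depends on the order of training stages. \citet{dolgova} construct a quadratic network in which deleting a special subpopulation changes the features that retraining selects. \citet{chang} relate the signal-to-noise ratio to the local stability of unlearning dynamics. Experiments also find traces of deleted data in hidden representations \citep{gao,yong}. In Theorem~\ref{thm:below} the deleted and retained examples have the same class-conditional distribution, training has one stage, and recovery is run to convergence. We know of no earlier proof of leakage, or of a threshold, under these conditions. Our test uses shadow models \citep{shokri}. \citet{feng} engineer ReLU units that store training examples, whereas the storage we find arises from random initialization.

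\paragraph{Implicit bias and margin maximization.}
Gradient flow on homogeneous networks converges in direction to KKT points of the max-margin problem \citep{lyu,ji}. On nearly orthogonal data these points are well understood for leaky ReLU networks \citep{frei}. Lemma~\ref{lem:flow} adapts two known ideas: the loss derivatives of different examples stay comparable \citep{chatterji}, and activation patterns evolve monotonically \citep{kou}. On exactly orthogonal data, inactive neurons stay inactive \citep{boursier}. We also use the decoupling of neurons at small initialization \citep{maennel}, a leave-one-out argument in the spirit of the cavity method \citep{mezard}, and the dyadic argument of Rademacher and Menshov.

\section{Settings}\label{sec:settings}

\paragraph{Notations.}
We identify a dataset $D$ with its set of indices, and write $D_+$ and $D_-$ for its two classes. The Gram matrix of the inputs is $G_{il}=\ip{x_i,x_l}$. We write $\norm{\cdot}$ for the Euclidean and operator norms. Asymptotic statements are as $m\to\infty$. We fix a constant $\nu\in(0,1)$, which may be arbitrarily small. The constants $c,C>0$ may depend on $\nu$ and $a$ and may change from line to line.

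\subsection{Architecture and training}

Let $\sigma(z)=\max(z,0)$. The network has $n$ \emph{positive} neurons with $u_j=1$ and $n$ \emph{negative} neurons with $u_j=-1$:
\[
N(\theta,x)=\frac1n\sum_{j=1}^{2n}u_j\,\sigma(\ip{w_j,x}),\qquad \theta=(w_1,\dots,w_{2n}).
\]
Up to a rescaling of the weights, this is the model of \citet{melamed} with balanced output signs. We assume $m^\nu\le n\le m^{1/\nu}$. The weights are initialized independently as $w_j(0)\sim\cN(0,\alpha^2I_d)$, with $0<\alpha\le1$.

Write $z_{ij}=\ip{w_j,x_i}$ and $q_i=y_iN(\theta,x_i)$. Training is gradient flow, in the sense of the Clarke subdifferential, on $\sum_i\ell(q_i)$, where $\ell$ is the logistic or the exponential loss. After a constant rescaling of time, every solution satisfies, for almost every $t$,
\begin{equation}\label{eq:flow}
\dot w_j=u_j\sum_i r_is_{ij}y_ix_i,\qquad r_i=\ell'(q_i)/\ell'(0),\qquad s_{ij}\in\partial\sigma(z_{ij}).
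\end{equation}
Solutions need not be unique, and our results hold whichever solution is followed. We use the following theorem, stated for our network.

\begin{theorem}[\citealp{ji}]\label{thm:ji}
If $\sum_i\ell(q_i)<\ell(0)$ at some time, then $\theta(t)/\norm{\theta(t)}$ converges.
\end{theorem}

The \emph{network trained on $D$} is $\theta_D=\lim_{t\to\infty}\theta(t)/\min_iq_i(t)$. In our setting, with high probability, this limit exists and is a KKT point of the problem of minimizing $\norm{\theta}^2/(2n)$ subject to $q_i\ge1$ (Lemma~\ref{lem:flow}). That is, it is feasible and
\[
w_j=u_j\sum_i\lambda_is_{ij}y_ix_i,\qquad s_{ij}\in\partial\sigma(z_{ij}),\qquad\lambda_i\ge0,\qquad\lambda_i(q_i-1)=0.
\]
We call a pair $(i,j)$ a \emph{gate}. It is \emph{open} if $z_{ij}>0$ and \emph{closed} otherwise. It is \emph{aligned} if $u_j=y_i$ and \emph{opposed} otherwise.

\subsection{An objective for unlearning}

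The training set is $S=R\cup F$, where $R$ is retained and $F$ is deleted. The goal is to turn $\theta_S$ into a network that is distributed like $\theta_R$.

\begin{definition}
Random networks $U,V$ are \emph{$(\epsilon,\delta)$-indistinguishable} if $\Pr[U\in A]\le e^\epsilon\Pr[V\in A]+\delta$ for every measurable set $A$, and likewise with $U$ and $V$ exchanged.
\end{definition}

Here the data is fixed, and the probability is over the initialization and any added noise. Unlearning methods usually try to disturb the retained examples as little as possible. We use a weak form of this requirement. For scale, the open gates of a trained network have activation at least $1-o(1)$.

\begin{definition}
A network $\theta'$ \emph{preserves the retained features} of $\theta$ if $|\sigma(\ip{w_j',x_i})-\sigma(\ip{w_j,x_i})|\le1/4$ for all $i\in R$ and all $j$.
\end{definition}

\subsection{Unlearning with gradient ascent and recovery}

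We use the ascent step of \citet{melamed}, with the convention $\sigma'(0)=0$. Its step sizes are set by the KKT multipliers, and it maps $\theta_S$ to the network $\hat\theta_0$ with
\begin{equation}\label{eq:ga}
\hat w_j=w_j-u_j\sum_{l\in F}\lambda_l\one[z_{lj}>0]\,y_lx_l.
\end{equation}
\emph{Recovery} is gradient flow on $R$ started from $\hat\theta_0$. We write $\hat\theta_t$ for its state at time $t$, and $\hat\theta_\infty$ for its limit normalized to have margin one.

\subsection{Data}

\begin{assumption}\label{ass:data}
The labels are fixed. The set $R$ has $m$ examples of each label, and $F$ has $k$ examples, where $1\le k\le m$. The inputs are $x_i=y_i\mu+\zeta_i$ with independent $\zeta_i\sim\cN(0,I_d/d)$. Put
\[
\gamma=m\norm{\mu}^2,\qquad\omega=\sqrt{m/d},\qquad\kappa=\gamma/\omega.
\]
We assume $d\ge m^4$, $\gamma=o(1)$ and $\kappa\ge1$.
\end{assumption}

The \emph{test error} of $\theta$ is the probability that $yN(\theta,x)\le0$ on a fresh example. For $i\in D_+$ let
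\[
H_i(D)=\sum_{l\in D_+\setminus\{i\}}G_{il}.
\]
The variable $H_i(R)$ is approximately $\cN(\gamma,\omega^2)$, so $\kappa$ is its signal-to-noise ratio. Call $i$ \emph{hard} if $H_i<0$. The other examples of its class then push a neuron away from it. When $\kappa^2=2a\log m$, an example is hard with probability $m^{-a+o(1)}$. Hard examples therefore appear at $a=1$, well before the test error becomes noticeable.

\section{Exact and Certified Unlearning Above the Threshold}\label{sec:above}

Let $w_\pm(D)$ be the minimum-norm vector with $\ip{w_\pm(D),x_i}=1$ for all $i\in D_\pm$. Let $\theta_D^*$ be the network whose positive neurons all equal $w_+(D)$ and whose negative neurons all equal $w_-(D)$. Let $\mathcal M_\varsigma$ be the map that draws two independent $\cN(0,\varsigma^2I_d)$ vectors, adds the first to every positive neuron, and adds the second to every negative neuron.

\begin{theorem}\label{thm:above}
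Under Assumption~\ref{ass:data}, suppose that $\kappa^2\ge2a\log m$ for a constant $a>1$. With probability $1-o(1)$ over the data, the following hold.
\begin{enumerate}
\item \textbf{Exact unlearning.} With probability at least $1-e^{-m^c}$ over the initializations,
\[
\hat\theta_\infty=\theta_R=\theta_R^*.
\]
\item \textbf{Certified unlearning in one step.} Fix $\epsilon,\delta\in(0,1)$ and let
\[
\varsigma=C\gamma\left(\frac{\sqrt k}{\kappa}+\frac{k}{\sqrt m}\right)\frac{\sqrt{\log(2.5/\delta)}}{\epsilon}.
\]
Then $\mathcal M_\varsigma(\hat\theta_0)$ and $\mathcal M_\varsigma(\theta_R)$ are $(\epsilon,\delta)$-indistinguishable. If $k=O(1)$, both have expected test error $o(1)$.
\end{enumerate}
\end{theorem}

Item 1 concerns the limit of recovery and makes no claim about its cost. Item 2 uses only the gradients and multipliers of the deleted examples. The ascent step is what keeps the noise small. Before the step, some neurons are at distance at least $1-o(1)$ from their retrained values, and noise of that size would swamp the signal $\gamma$.

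The idea of the proof is that an aligned gate can stay closed only if other closed aligned gates distort the neuron. A spectral bound shows that $M$ closed gates per neuron can sustain at most $O(M/\kappa^2)$ of them, so there are none. This singles out one KKT point, whatever the history of the network. The full proof is in Appendix~\ref{app:above}.

\section{Membership Inference Below the Threshold}\label{sec:below}

Let $F'$ be an independent copy of $F$ with the same labels, and put $S'=R\cup F'$. By symmetry we assume that at least half of the labels in $F$ are positive. An attacker knows $R$, $F$ and $F'$, and receives one network. It was either trained on $R$, or trained on $S$ and made to forget $F$, or trained on $S'$ and made to forget $F'$. The attacker sees neither the initialization nor the network before unlearning.

Put $h=\log\log m$. The attacker draws one index $i$ uniformly from the set of retained hard examples
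\[
\cI=\{i\in R_+:\ -4h\omega\le H_i(R)\le-3h\omega\},
\]
and computes the fraction of positive neurons that do not fire on it,
\[
\Phi_i(\theta)=\frac1n\#\{j:\ u_j=1,\ \ip{w_j,x_i}\le1/2\}.
\]
It then trains one shadow network on each of $R$, $S$ and $S'$, and names the dataset whose shadow network has the nearest value of $\Phi_i$.

\begin{theorem}\label{thm:below}
Under Assumption~\ref{ass:data}, suppose that $\kappa^2=2a\log m$ for a constant $a\in(0,1)$, and that
\[
m^{1-2a+\nu}\le k\le m^{1-\nu},\qquad n\ge m^{1+\nu}/k.
\]
There is $\alpha_0>0$, depending on the parameters but not on the sample, such that the following hold for all $\alpha\le\alpha_0$.
\begin{enumerate}
\item \textbf{The KKT criterion is met exactly.} With probability $1-o(1)$, the network $\hat\theta_\infty$ is an exact KKT point for $R$, its weights lie in the span of the retained inputs, and its test error is $o(1)$.
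\item \textbf{The deleted data is identified.} Suppose the unlearning algorithm outputs $\hat\theta_t$ for some $t\in[0,\infty]$, or any network that preserves the retained features of $\hat\theta_t$ or of the trained network. Then in each of the three cases the attacker is correct with probability $1-o(1)$.
\item \textbf{No certificate is possible.} For such an algorithm, with probability $1-o(1)$ over the data, the total variation distance between its output and $\theta_R$ is $1-o(1)$. The two are not $(\epsilon,\delta)$-indistinguishable for any fixed $\epsilon<\infty$ and $\delta<1$.
\end{enumerate}
Items 2 and 3 remain true if $\theta_R$ is replaced by a network that preserves its retained features.
\end{theorem}

For $a>1/2$ and small $\nu$, the theorem allows $k=1$. For every $a\in(0,1)$ and small $\nu$, it allows $k=m^{1-\nu}$. Both choices are also covered by Theorem~\ref{thm:above} when $a>1$, so the threshold $\kappa=\sqrt{2\log m}$ is sharp, including its constant. Item 1 says that all three error parameters in the criterion of \citet{melamed} are zero. Hence that criterion gives no bound on membership inference risk.

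\subsection{Proof sketch}

An open aligned gate never closes, because the example's own gradient holds it open. A closed gate receives no gradient from its own example, and it opens only if the other examples push it across zero. Each aligned gate therefore records whether this push was \emph{ever} large enough.

Early in training each neuron is open on a random half of the examples, and the push on a hard example may be positive for a while. Once the easy examples have opened, the push is close to $H_i<0$, and the gate stays as it is. The deleted examples take part in the early push. They change the probability $f_i$ that the gate stays closed by at least about $\sqrt{k/m}$, and $n\gg m/k$ neurons are enough to measure this change.

The dynamics are discontinuous, so we do not compare the trajectories with and without $F$. We use instead that example $i$ has no effect on a single neuron while its gate is closed. The largest push it receives is then a monotone function of its inner products with the positive deleted examples. We bound the slope of this function from below. Since the inner products are Gaussian, $f_i(S)$ is unlikely to be close to any prescribed number, and in particular to $f_i(R)$ or $f_i(S')$.

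It remains to show that the record survives the rest of training, the ascent step and an infinitely long recovery, during which the neurons interact through the loss. The ratios of the loss derivatives have bounded variation over all time, up to a small error. A maximal inequality then shows that at most $m^{1-2a+o(1)}$ of the gates in $\cI$ open late in each neuron. For $a>1/2$, none do. The full proof is in Appendix~\ref{app:below}.

\section{Reading Many Bits of a Deleted Example}\label{sec:bits}

On other nearly orthogonal datasets the same mechanism stores much more than membership. The next result holds for every $\alpha\le1$ and needs no shadow networks.

\begin{theorem}\label{thm:bits}
Let $R$ consist of $m$ unit vectors of each label, with inner products $-\psi<0$ within each class and $0$ between the classes. Let $F=\{(x_0,1)\}$. Suppose that $\max_i\sum_l|(G-I)_{il}|=o(1)$ on $S$, and that $|\ip{x_0,x_i}|\ge10^3m\psi$ for all $i\in R_+$. With probability $1-o(1)$, for all $t\in[0,\infty]$ and all $i\in R_+$,
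\[
\ip{x_0,x_i}<0\quad\Longleftrightarrow\quad\Phi_i(\hat\theta_t)>3/8.
\]
\end{theorem}

All $2^m$ sign patterns can occur, with arbitrarily small inner products. So no near-orthogonality assumption rules out this leakage. The hypotheses also hold with probability $1-o(1)$ when $x_0\sim\cN(0,I_d/d)$, $d\ge m^4$ and $\psi\le m^{-3}d^{-1/2}$. The proof is in Appendix~\ref{app:bits}.

\section{Discussion and future work}

In the model we studied, ascent and recovery reproduce retraining when the retained set has no hard examples. When it has many, their gates keep a record of the deleted data, and further descent does not erase it. An algorithm that succeeds in this regime must change the hidden features of examples that nobody asked to delete.

Our results assume a fixed output layer and $d\ge m^4$. Theorem~\ref{thm:below} gives no explicit value of $\alpha_0$, and its attacker knows the retained data, as is usual in differential privacy. For $a\le1/2$ we prove leakage only when a batch is deleted, because our bound on late openings exceeds the effect of one example. Single deletions in that range remain open, as do the case of bounded $\kappa$ and deeper networks. It would also be useful to know whether resampling the gates of the hard examples gives a cheap certified algorithm below the threshold.

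\begin{thebibliography}{99}\small
\bibitem[Boursier et~al.(2022)]{boursier} E.~Boursier, L.~Pillaud-Vivien and N.~Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.
\bibitem[Cao and Yang(2015)]{cao} Y.~Cao and J.~Yang. Towards making systems forget with machine unlearning. IEEE S\&P, 2015.
\bibitem[Chang and Khanna(2026)]{chang} W.-K.~Chang and R.~Khanna. Why some models resist unlearning: a linear stability perspective. arXiv:2602.02986.
\bibitem[Chatterji and Long(2021)]{chatterji} N.~Chatterji and P.~Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR, 2021.
\bibitem[Dolgova et~al.(2026)]{dolgova} P.~Dolgova, A.~Sanyal and S.~Stich. Do unlearning algorithms learn the right features? arXiv:2611.06681.
\bibitem[Dwork and Roth(2014)]{dwork} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
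\bibitem[Feng and Tram\`er(2024)]{feng} S.~Feng and F.~Tram\`er. Privacy backdoors: stealing data with corrupted pretrained models. ICML, 2024.
\bibitem[Frei et~al.(2023)]{frei} S.~Frei, G.~Vardi, P.~Bartlett and N.~Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. COLT, 2023.
\bibitem[Gao et~al.(2026)]{gao} Y.~Gao, A.~Unal, A.~Rangamani and Z.~Zhu. An illusion of unlearning? Assessing machine unlearning through internal representations. arXiv:2604.08271.
\bibitem[Ginart et~al.(2019)]{ginart} A.~Ginart, M.~Guan, G.~Valiant and J.~Zou. Making AI forget you: data deletion in machine learning. NeurIPS, 2019.
\bibitem[Golatkar et~al.(2020)]{golatkar} A.~Golatkar, A.~Achille and S.~Soatto. Eternal sunshine of the spotless net: selective forgetting in deep networks. CVPR, 2020.
\bibitem[Guo et~al.(2020)]{guo} C.~Guo, T.~Goldstein, A.~Hannun and L.~van der Maaten. Certified data removal from machine learning models. ICML, 2020.
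\bibitem[Ji and Telgarsky(2020)]{ji} Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
\bibitem[Koloskova et~al.(2025)]{koloskova} A.~Koloskova, Y.~Allouah, A.~Jha, R.~Guerraoui and S.~Koyejo. Certified unlearning for neural networks. ICML, 2025.
\bibitem[Kou et~al.(2023)]{kou} Y.~Kou, Z.~Chen and Q.~Gu. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. NeurIPS, 2023.
\bibitem[Kurmanji et~al.(2023)]{kurmanji} M.~Kurmanji, P.~Triantafillou, J.~Hayes and E.~Triantafillou. Towards unbounded machine unlearning. NeurIPS, 2023.
\bibitem[Lyu and Li(2020)]{lyu} K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
\bibitem[Maennel et~al.(2018)]{maennel} H.~Maennel, O.~Bousquet and S.~Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367.
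\bibitem[Mavrothalassitis et~al.(2025)]{ascent} I.~Mavrothalassitis, P.~Puigdemont, N.~Levi and V.~Cevher. Ascent fails to forget. arXiv:2509.26427.
\bibitem[Melamed et~al.(2025)]{melamed} O.~Melamed, G.~Yehudai and G.~Vardi. Provable unlearning with gradient ascent on two-layer ReLU neural networks. arXiv:2510.14844.
\bibitem[M\'ezard et~al.(1987)]{mezard} M.~M\'ezard, G.~Parisi and M.~Virasoro. \emph{Spin Glass Theory and Beyond}. World Scientific, 1987.
\bibitem[Mu and Klabjan(2025)]{mu} S.~Mu and D.~Klabjan. Rewind-to-delete: certified machine unlearning for nonconvex functions. NeurIPS, 2025.
\bibitem[Sekhari et~al.(2021)]{sekhari} A.~Sekhari, J.~Acharya, G.~Kamath and A.~T.~Suresh. Remember what you want to forget: algorithms for machine unlearning. NeurIPS, 2021.
\bibitem[Shokri et~al.(2017)]{shokri} R.~Shokri, M.~Stronati, C.~Song and V.~Shmatikov. Membership inference attacks against machine learning models. IEEE S\&P, 2017.
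\bibitem[Yong et~al.(2026)]{yong} T.~P.~Y.~Yong, W.~K.~Ong and C.~S.~Chan. Erased, but not gone: output forgetting is not true forgetting. arXiv:2606.25001.
\bibitem[Yu et~al.(2025)]{yu} J.~Yu, Y.~He, A.~Goyal and S.~Arora. On the impossibility of retrain equivalence in machine unlearning. arXiv:2510.16629.
\end{thebibliography}

\appendix

\section{Proofs of preliminaries for Section~\ref{sec:settings}}

\subsection{Data and initialization}

Fix a large constant $C_0=C_0(\nu)$, and put $\phi=C_0\sqrt{\log m/d}$ and $\eta=4\gamma+4m\phi$.

\begin{lemma}\label{lem:data}
Under Assumption~\ref{ass:data}, with probability $1-o(1)$ the Gram matrix of $R\cup F\cup F'$ has the form $G=I+\norm{\mu}^2yy^\top+E$, where for all $i,l$ and all index sets $B$,
\[
\norm{E}\le C\omega,\qquad|E_{il}|\le\phi,\qquad\norm{E_{BB}}\le\phi\sqrt{|B|},\qquad|\ip{\zeta_i,\mu}|\le\phi\norm{\mu}.
\]
\end{lemma}

\begin{proof}
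Let $Z$ have rows $\zeta_i$, and let $b=Z\mu$. Then $E=(ZZ^\top-I)+yb^\top+by^\top$. For a fixed $B$, the singular values of $Z_B$ lie within $(\sqrt{|B|}+t)/\sqrt d$ of $1$ with probability at least $1-2e^{-t^2/2}$. Take $t=\sqrt m$ for the whole matrix, and take $t^2=4|B|\log(4m)$ with a union bound over $B$. This bounds $ZZ^\top-I$ as required. Gaussian tails give $\norm{b}\le C\norm{\mu}\omega$ and $|b_i|\le\phi\norm{\mu}$. Since $\sqrt m\norm{\mu}=o(1)$, the two cross terms are of lower order.
\end{proof}

On this event the absolute row sums of $G-I$ are at most $\eta=o(1)$. Since $d\ge m^4$, we have $(m\phi)^2=o(\omega)$ and $\phi=o(\norm{\mu})$. Therefore
\begin{equation}\label{eq:scales}
\eta^2=o(\gamma),\qquad|G_{ii}-1|=o(\gamma),\qquad y_i\ip{x_i,\mu}=(1+o(1))\norm{\mu}^2.
\end{equation}

Let $p_i$ and $\bar p_i$ be the fractions of the aligned and of the opposed gates of example $i$ that are open. Call a network \emph{regular} for a dataset $D\supseteq R$ if $|q_i|\le2$ and $p_i\ge1/3$ for all $i\in D$, and every neuron has at least $m/3$ open aligned gates in $R$.

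\begin{lemma}\label{lem:init}
Fix a dataset of at most $4m$ examples with $\norm{G-I}=o(1)$. Each of the following has probability at least $1-e^{-m^c}$.
\begin{enumerate}
\item A vector $g\sim\cN(0,G)$ has $\norm{g}\le3\sqrt m$, has at least $m/3$ positive coordinates in a given set of $m-1$ or more coordinates, and has at most $Cm/\log^2m$ coordinates with $|g_l|\le1/\log^2m$.
\item If the dataset contains $R$, the initialization is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, apply Gaussian concentration to $\norm{g}$ and to sums of piecewise linear approximations of the two indicators. These sums are $O(\sqrt m\log^2m)$-Lipschitz, and deviations of order $m/\log^2m$ are allowed. For item 2, use item 1 for each neuron and Hoeffding's inequality for each $p_i$. Each $q_i$ has mean zero and is a $2/\sqrt n$-Lipschitz function of standard Gaussians. A union bound finishes the proof.
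\end{proof}

\subsection{Training dynamics}

\begin{lemma}\label{lem:flow}
Suppose that the absolute row sums of $G-I$ are at most $\eta\le10^{-4}$, and that $|q_i|\le2$ and $p_i\ge1/3$ for all $i$ at time zero. Then gradient flow has the following properties.
\begin{enumerate}
\item Each $q_i$ is increasing, $\dot q_i=r_i(p_i+\bar p_i+O(\eta))$, and $(1+t)/40\le1/r_i\le8(1+t)$.
\item While a gate is open, $u_jy_i\dot z_{ij}\ge r_i/2$. So open aligned gates stay open, and closed opposed gates stay closed. For almost every $t$, $s_{ij}=\one[z_{ij}>0]+O(\eta)$.
\item $\theta(t)/\log t$ converges to a KKT point with all margins equal to one. Write its neurons as $u_j\sum_ic_{ij}y_ix_i$. Its multipliers are
\[
\lambda_i=\lim_{t\to\infty}\frac1{\log t}\int_0^tr_i=\frac1{p_i(\infty)}+O(\eta).
\]
An aligned gate that is ever open has $c_{ij}=\lambda_i$ and $z_{ij}=\lambda_i+O(\eta)$ in the limit. Every other gate has $0\le c_{ij}\le C\eta$ and $z_{ij}\le0$ in the limit.
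\end{enumerate}
\end{lemma}

\begin{proof}
Initially $\max r/\min r\le e^4$. Work on the maximal interval on which this ratio is at most $400$. By \eqref{eq:flow},
\[
|\dot z_{ij}-u_jy_ir_is_{ij}|\le400\eta r_i\le0.04\,r_i.
\]
This gives item 2, because $\dot z_{ij}=0$ almost everywhere on $\{t:z_{ij}=0\}$. Summing over the open gates gives the formula for $\dot q_i$, and shows that $1/4\le\dot q_i/r_i\le3$.

Let $v_i=1/r_i$ and $\chi=-\ell''/\ell'$. For both losses $\chi$ is nondecreasing, and it takes values in $[0.1,1]$ on $[-2,\infty)$. Hence
\begin{equation}\label{eq:v}
\dot v_i=\chi(q_i)\,\dot q_i/r_i\in[1/40,3].
\end{equation}
As $v_i(0)\in[e^{-2},e^2]$, the bounds in item 1 follow. They give $\max r/\min r\le320$, so the interval is $[0,\infty)$.

Item 1 implies $q_i=\log t+O(1)$ and $\norm{\theta(t)}=O(\log t)$ as $t\to\infty$. By Theorem~\ref{thm:ji} and homogeneity, $q_i/\norm{\theta}$ converges, and its limit is positive. So $\theta(t)/\log t$ converges to a network with all margins equal to one. The inputs are linearly independent, so the limits $c_{ij}=\lim(\log t)^{-1}\int_0^tr_is_{ij}$ exist. For aligned gates that open they share a value $\lambda_i\in[1/8,40]$.

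Opposed gates eventually close, because $\int r_i=\infty$. Thus all remaining gates are eventually closed and have $0\le c_{ij}\le C\eta$. We always have $c_{ij}\le\lambda_i$, and $c_{ij}=0$ if the limiting $z_{ij}$ is negative. Also $z_{ij}=u_jy_ic_{ij}+O(\eta)$ in the limit. These facts give the KKT conditions. Finally, the margin of example $i$ is $1=p_i(\infty)(\lambda_i+O(\eta))$.
\end{proof}

\begin{lemma}\label{lem:recovery}
Suppose that the absolute row sums of $G-I$ on $S$ are at most $\eta=o(1)$, and that the initialization is regular. Then $\hat\theta_0$ is regular for $R$, and $\hat\theta_\infty$ is a KKT point for $R$ of the form in Lemma~\ref{lem:flow}. Every aligned gate of a retained example that opens during training has $z_{ij}\ge1-O(\eta)$ in $\theta_S$ and in $\hat\theta_t$ for all $t\in[0,\infty]$.
\end{lemma}

\begin{proof}
The multipliers are $O(1)$, so the step \eqref{eq:ga} changes each $z_{ij}$ with $i\in R$ by $O(\eta)$. Now apply Lemma~\ref{lem:flow}, first to training and then to recovery.
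\end{proof}

\begin{lemma}\label{lem:test}
On the event of Lemma~\ref{lem:data}, suppose that $w_j=u_j\sum_ic_{ij}y_ix_i$, with $0\le c_{ij}\le C$ and $\sum_ic_{ij}\ge m/4$ for all $j$. Then $\theta$ has test error $O(1/\kappa)$, and $\mathcal M_\varsigma(\theta)$ has expected test error $O(1/\kappa+\varsigma/\gamma)$.
\end{lemma}

\begin{proof}
By \eqref{eq:scales}, $u_j\ip{w_j,\mu}\ge\gamma/5$, so $yN(\theta,y\mu)\ge\gamma/5$. Adding $\zeta$ to the input changes the output by at most $\frac1n\sum_j|\ip{w_j,\zeta}|$. This has mean $O(\omega)$, since $\norm{w_j}=O(\sqrt m)$. The added noise changes the output by an amount whose absolute value has mean $O(\varsigma)$. Apply Markov's inequality.
\end{proof}

For a regular initialization, this lemma applies to $\theta_R$, $\hat\theta_0$ and $\hat\theta_\infty$.

\section{Proofs for Section~\ref{sec:above}}\label{app:above}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
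Let $D\in\{R,S\}$, let $i\in D$, and let $J$ be either class of $D$. Condition on the other examples, and suppose that they satisfy Lemma~\ref{lem:data}. Then $\sum_{l\in J\setminus\{i\}}y_iy_lG_{il}$ is Gaussian, with mean $(1+o(1))|J|\norm{\mu}^2$ and variance $(1+o(1))|J|/d$. Choose $c_1\in(0,1)$ with $(1-c_1)^2a>1$. Since $|J|\ge m$, the sum is below $c_1\gamma$ with probability at most $e^{-(1-c_1-o(1))^2\kappa^2/2}=o(1/m)$. So with probability $1-o(1)$, Lemma~\ref{lem:data} holds and
\begin{equation}\label{eq:easy}
\sum_{l\in J\setminus\{i\}}y_iy_lG_{il}\ge c_1\gamma\qquad\text{for all such }D,i,J.
\end{equation}
Fix such data. We show that gradient flow on $D$ from any regular network has limit $\theta_D^*$.

\paragraph{All aligned gates are open in the limit.}
For a positive neuron $j$ of the limit, define $b_l=\one[z_{lj}>0]/p_l$ for $l\in D_+$ and $b_l=0$ for $l\in D_-$. Lemma~\ref{lem:flow} gives
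\begin{equation}\label{eq:static}
z_{ij}=y_ic_{ij}+((G-I)b)_i+O(\eta^2).
\end{equation}
We have $\sum_lb_l\ge m/3$. If $i\in D_+$ and its gate is closed, then \eqref{eq:static} gives $(Eb)_i\le-\gamma/4$. Since $\norm{Eb}^2\le C\omega^2m$, there are at most $Cm/\kappa^2$ such $i$.

Now take the positive neuron with the largest number $M$ of closed aligned gates, and let $e=b-\one_{D_+}$. Averaging over the neurons gives $\sum_{l\in D_+}(1-p_l)\le M$. Hence $\norm{e}_1\le4M$ and $\norm{e}^2\le8M$. For each closed aligned gate of this neuron, \eqref{eq:scales}, \eqref{eq:easy} and \eqref{eq:static} give
\[
0\ge c_1\gamma-o(\gamma)-4M\norm{\mu}^2+(Ee)_i.
\]
Here $M\norm{\mu}^2=O(\gamma/\kappa^2)$, so $(Ee)_i\le-c_1\gamma/2$. Summing the squares gives $Mc_1^2\gamma^2/4\le C\omega^2M$. Since $\kappa\to\infty$, we get $M=0$.

\paragraph{The limit is unique.}
Now $b=\one_{D_+}$ for every positive neuron. For $i\in D_-$, \eqref{eq:easy} and \eqref{eq:static} give $z_{ij}<0$, so $c_{ij}=0$. Thus every positive neuron equals $\sum_{l\in D_+}\lambda_lx_l$. The same argument applies to the negative neurons. All margins equal one, so the limit is $\theta_D^*$. Item 1 follows from Lemmas~\ref{lem:init} and~\ref{lem:recovery}.

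\paragraph{One step.}
When $\theta_S=\theta_S^*$, every positive neuron of $\hat\theta_0$ equals $\hat w_+=\sum_{l\in R_+}\lambda_lx_l$. The vector $\hat w_+-w_+(R)$ lies in the span of $R_+$, and its vector of inner products with $R_+$ is $-G_{R_+F_+}\lambda_{F_+}$. Therefore
\[
\norm{\hat w_+-w_+(R)}\le C\sqrt k\,\big(\omega+\norm{\mu}^2\sqrt{mk}\big)=C\gamma\left(\frac{\sqrt k}\kappa+\frac k{\sqrt m}\right)=:\Delta,
\]
and the same bound holds for the negative neurons.

By the Gaussian mechanism \citep[Theorem A.1]{dwork}, two Gaussians with covariance $\varsigma^2I$ and means at distance at most $\sqrt2\Delta$ are $(\epsilon,\delta/2)$-indistinguishable when $\varsigma>2\Delta\sqrt{\log(2.5/\delta)}/\epsilon$. Irregular initializations add at most $(1+e^\epsilon)e^{-m^c}\le\delta/2$. If $k=O(1)$ then $\varsigma=o(\gamma)$, and Lemma~\ref{lem:test} bounds the test error.
\end{proof}

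\section{Proofs for Section~\ref{sec:below}}\label{app:below}

Throughout this appendix the hypotheses of Theorem~\ref{thm:below} hold, and $D$ is one of $R$, $S$ and $S'$. In this regime
\[
\norm{\mu}^2\le\phi,\quad\eta=O(m\phi)\le m^{-1+o(1)},\quad\eta^2=o(\omega),\quad\phi\sqrt m=O(\kappa\omega),\quad\phi\sqrt k=o(\omega).
\]
Put
\[
T=\frac{\log m}{\omega},\qquad\delta_*=m^{-\nu/3}\sqrt{k/m},\qquad B_D=\{l\in D_+:H_l(D)<h\omega\}.
\]
We use one standard consequence of Pinsker's inequality. If $\Sigma$ and $\Sigma'$ have eigenvalues in $[1/2,2]$, then the total variation distance between $\cN(0,\Sigma)$ and $\cN(0,\Sigma')$ is at most $C\norm{\Sigma-\Sigma'}_F$.

\subsection{Hard examples}

Let $i\in D_+$, and let $A\subseteq D_+\setminus\{i\}$ be determined by the other examples and by independent randomness. Condition on all of these, and suppose that the other examples satisfy Lemma~\ref{lem:data}. Then $\sum_{l\in A}G_{il}$ is Gaussian. Its mean lies between $0$ and $2|A|\norm{\mu}^2\le\phi\sqrt{|A|}/2$, and its variance is at most $2|A|/d$. For large $C_0$, it follows that with probability at least $1-m^{-1/\nu-5}$,
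\begin{equation}\label{eq:sum}
\Big|\sum_{l\in A}G_{il}\Big|\le\phi\sqrt{|A|}.
\end{equation}

\begin{lemma}\label{lem:hard}
With probability $1-o(1)$, we have $|\cI|\ge m^{1-a-o(1)}$ and $|B_D|\le m^{1-a+o(1)}$, and every $i\in R_+$ satisfies
\[
|H_i(D)-H_i(R)|\le\phi\sqrt k,\qquad\sum_{l\in R_+\setminus\{i\}}G_{il}^2\ge\omega^2/2.
\]
\end{lemma}

\begin{proof}
Let $m'=|D_+|=m(1+O(m^{-\nu}))$ and $X=\sum_{l\in D_+}x_l$. The vectors $x_l-X/m'$ are independent of $X$. So we may write
\[
H_l(D)=\norm{X}^2/m'-\norm{x_l}^2+\frac{\norm{X}}{\sqrt d}(Z_l-\bar Z),
\]
where the $Z_l$ are independent standard Gaussians with average $\bar Z$. With probability $1-o(1)$, we have $\norm{X}^2/m'=1+m'\norm{\mu}^2+O(\phi)$, $\norm{x_l}^2=1+O(\phi)$, $\bar Z=o(1)$ and $\max_l|Z_l|=O(\sqrt{\log m})$. Hence $H_l(D)=\omega(\kappa+Z_l+o(1))$ uniformly in $l$. Both counts are then bounded by binomial variables with means $me^{-(\kappa+O(h))^2/2}=m^{1-a+o(1)}$, and the first two claims follow.

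The third claim is \eqref{eq:sum}. For the last, given the other examples, $(G_{il})_l$ is a Gaussian vector with covariance at least $0.9I/d$. Anderson's inequality and the chi-squared lower tail give failure probability $e^{-cm}$.
\end{proof}

In particular, every $i\in\cI$ has $H_i(D)\le-2h\omega$ and belongs to $B_D$.

\subsection{The early phase}

At small initialization, a positive neuron at first follows the \emph{single-neuron flow}
\begin{equation}\label{eq:single}
\dot w=\sum_{l\in D}s_ly_lx_l,\qquad s_l\in\partial\sigma(z_l),\qquad z_l=\ip{w,x_l},\qquad w(0)\sim\cN(0,I_d).
\end{equation}
Write $g_l=z_l(0)$ and $c_l(t)=\int_0^ts_l$. Suppose that the absolute row sums of $G-I$ are $O(\eta)$, so that $\dot z_l=y_ls_l+O(\eta)$. As in Lemma~\ref{lem:flow}, open gates of positive examples stay open. The gate of a negative example $l$ is closed from time $2|g_l|$ on, and after that $s_l=O(\eta)$ almost everywhere.

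\begin{lemma}\label{lem:unique}
For almost every $w(0)$, the flow \eqref{eq:single} has a unique solution. Each $i\in D_+$ has a time $\tau_i\in[0,\infty]\setminus\{T\}$ such that $z_i<0$ before $\tau_i$ and $z_i>0$ after $\tau_i$.
\end{lemma}

\begin{proof}
The function $Q(w)=\sum_{l\in D_-}\sigma(\ip{w,x_l})$ is convex and Lipschitz. So for a fixed $A\subseteq D_+$, the inclusion $\dot W\in\sum_{l\in A}x_l-\partial Q(W)$ has a unique solution, which is Lipschitz. A \emph{schedule} consists of an initial set $A$ and a list of further positive examples. Its trajectory $W$ follows this inclusion, and adds the next listed example to $A$ when its preactivation reaches zero. There are finitely many schedules.

Fix a schedule and a positive example $i$ that does not occur in it. Then $\ip{W(t),x_i}=g_i+Y(t)$, where $Y$ is Lipschitz and is determined by the other coordinates of $g$. Given those coordinates, $g_i$ has a density. The image under $Y$ of the set where $\dot Y$ vanishes or does not exist has measure zero. So almost surely $\dot Y\ne0$ at the first zero of $g_i+Y$. Almost surely this zero also differs from $0$, from $T$, from the switching times, and from the first zeros of the other positive examples outside the schedule. Assume all this for every schedule and every $i$.

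Let $w$ be any solution. Suppose that it agrees with a scheduled trajectory $W$ up to the last switching time, and that the gates in $A$ are open afterwards. This holds at time zero, with the empty list. Then $w=W$ until the next time $\tau$ at which another positive example $i$ reaches zero. This example is unique, and $\ip{W,x_i}>0$ just after $\tau$.

For a short time after $\tau$, the difference $e=w-W$ satisfies $\dot e\in s_ix_i-\partial Q(w)+\partial Q(W)$. Let $\Pi$ be the projection onto the span of $D_-$, and let $I_i=\int_\tau^ts_i$. Monotonicity of $\partial Q$ gives $\norm{\Pi e}\le I_i\norm{\Pi x_i}$. Also $e-\Pi e=I_i(x_i-\Pi x_i)$. Since $\norm{\Pi x_i}=O(\eta)$,
\[
\ip{e,x_i}\ge I_i\big(\norm{x_i}^2-2\norm{\Pi x_i}^2\big)\ge0.
\]
So the gate of $i$ opens at $\tau$ and stays open, and $w$ follows the schedule extended by $i$. Induction proves the lemma. The trajectory constructed in this way is itself a solution.
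\end{proof}

For $i\in D_+$, let $w^{(i)}$ be the single-neuron flow on $D\setminus\{i\}$ with the same $w(0)$. Put
\[
Y_i(t)=\ip{w^{(i)}(t)-w(0),x_i},\qquad M_i=\max_{t\le T}Y_i(t).
\]
As long as its inner product with $x_i$ is negative, each of $w$ and $w^{(i)}$ solves the inclusion of the other. By uniqueness, $\tau_i>T$ if and only if $g_i+M_i<0$. For fixed data, define
\begin{equation}\label{eq:f}
f_i(D)=\Pr[\tau_i>T]=\Pr[g_i<-M_i].
\end{equation}
The coefficients $c_l(t)$ of $w^{(i)}$ do not depend on $x_i$. They depend on $w(0)$ only through $g_{-i}=(g_l)_{l\ne i}$.

Let $\cC(t)$ be the set of positive examples other than $i$ whose gates are closed in $w^{(i)}(t)$. Call $w(0)$ \emph{typical for $i$} if the following hold:
\begin{itemize}
\item $g_{-i}$ satisfies item 1 of Lemma~\ref{lem:init} for the set $D_+\setminus\{i\}$, and $\norm{g_{-i}}_\infty\le C_0\sqrt{\log m}$.
\item The bound \eqref{eq:sum} holds for all the sets $\cC(t)$ and $\cC(0)\setminus\cC(t)$, and for $\{l\in D_+\setminus R:l\ne i,\ g_l>0\}$.
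\end{itemize}
The sets $\cC(t)$ are nested, so only $O(m)$ sets are involved, and none depends on $x_i$. Hence
\begin{equation}\label{eq:typical}
\Pr[\text{Lemma~\ref{lem:data} holds and $w(0)$ is not typical for $i$}]\le m^{-1/\nu-3}.
\end{equation}

\begin{lemma}\label{lem:early}
Suppose that $D\setminus\{i\}$ satisfies Lemma~\ref{lem:data}, that $\sum_{l\ne i}|G_{il}|=O(\eta)$, and that $w(0)$ is typical for $i$, possibly with $4\phi$ in place of $\phi$ in \eqref{eq:sum}. Then for all $t$,
\begin{equation}\label{eq:long}
|Y_i(t)-tH_i(D)|\le C\min\{\omega t+h,\ \kappa\omega t+\eta\log m\}.
\end{equation}
At time $t_1=1/(\omega\log^4m)$,
\begin{equation}\label{eq:short}
Y_i(t_1)=t_1(V_i+o(\omega)),\qquad\text{where}\quad V_i=\sum_{l\in D_+\setminus\{i\}:\,g_l>0}G_{il}.
\end{equation}
\end{lemma}

\begin{proof}
All coefficients below are those of $w^{(i)}$, and $y\circ c$ is the entrywise product. The negative examples have $c_l(t)\le2C_0\sqrt{\log m}+C\eta t$. Therefore
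\begin{equation}\label{eq:Y}
Y_i(t)=tH_i(D)-\int_0^t\sum_{l\in\cC(t')}G_{il}\,dt'+O(\eta\log m+\eta^2t).
\end{equation}
For $l\in\cC(t)$ we have
\[
0\ge g_l+c_l+\norm{\mu}^2\sum_{l'}c_{l'}+(E(y\circ c))_l.
\]
At least $m/3$ coefficients equal $t$, and $\norm{c}\le2\sqrt m\,t$. So $\sqrt{|\cC(t)|}\,\gamma t/3\le C\sqrt m(1+\omega t)$. Together with $|\cC(t)|\le2m$, this gives
\[
\Big|\sum_{l\in\cC(t)}G_{il}\Big|\le4\phi\sqrt{|\cC(t)|}\le C\omega\min\Big\{\kappa,\ 1+\frac1{\omega t}\Big\}.
\]
The integral of the right side up to $t$ is at most $C\min\{\kappa\omega t,\ 2\omega t+1+\log\kappa\}$. This proves \eqref{eq:long}.

If $l\in\cC(0)\setminus\cC(t_1)$, then $z_l$ reaches zero by time $t_1$ while $c_l$ is still zero. Hence
\[
|g_l|\le b_l:=\int_0^{t_1}|((G-I)(y\circ s))_l|\,dt.
\]
On $D\setminus\{i\}$ we have $\norm{G-I}\le C\kappa\omega$, so $\norm{b}\le C\kappa\sqrt m/\log^4m$. Each such $l$ has either $|g_l|\le1/\log^2m$ or $b_l>1/\log^2m$. There are $O(m/\log^2m)$ indices of either kind. For $t\le t_1$, the sum of $G_{il}$ over $\cC(0)\setminus\cC(t)$ is therefore $O(\kappa\omega/\log m)=o(\omega)$. Substituting in \eqref{eq:Y} proves \eqref{eq:short}.
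\end{proof}

\subsection{The deleted data changes the gate probabilities}

\begin{lemma}\label{lem:separation}
Let $i$ be uniform in $\cI$. With probability $1-o(1)$, the numbers $f_i(R)$, $f_i(S)$ and $f_i(S')$ differ pairwise by at least $5\delta_*$.
\end{lemma}

\begin{proof}
By symmetry it suffices to compare $S$ with $D'\in\{R,S'\}$. Call the data \emph{good} if Lemmas~\ref{lem:data} and~\ref{lem:hard} hold and, for every $i\in R_+$, the vector $w(0)$ is typical for $i$ in $S$ with conditional probability at least $1-1/m$. By \eqref{eq:typical} and Markov's inequality, the data is good with probability $1-o(1)$.

\paragraph{A line of datasets.}
Fix $i\in R_+$. Let $v$ be the unit vector in the span of the other inputs of $R\cup F\cup F'$ that has a common inner product $\beta>0$ with the inputs of $F_+$ and is orthogonal to the rest of them. On good data, $\beta=(1+o(1))|F_+|^{-1/2}$. Write $\zeta_i=\zeta_i^\perp+\xi v$, and condition on all the data except $\xi\sim\cN(0,1/d)$.

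As $\xi$ varies, the entries $G_{il}$ with $l\in F_+$ change at rate $\beta$. For $|\xi|\le\phi$, the entry $G_{ii}$ changes at rate $o(1)$. No other inner product between inputs changes. In particular $\cI$ does not change, so the choice of $i$ does not bias $\xi$. We have $|\xi|\le\phi$ with probability $1-o(1)$. It is therefore enough to consider a line on which $i\in\cI$ and some $\xi_0\in[-\phi,\phi]$ gives good data, and to bound the measure of the bad $\xi\in[-\phi,\phi]$ uniformly over such lines.

\paragraph{Neurons that first move toward $x_i$.}
Neither $w^{(i)}$ nor the law of $g_{-i}$ depends on $\xi$. Let $\cE$ be the following event, which is determined by $g_{-i}$: the vector $w(0)$ is typical for $i$ at $\xi_0$, at least half of $F_+$ has $g_l>0$, and
\[
\sum_{l\in R_+\setminus\{i\}:\,g_l>0}G_{il}=\frac12H_i(R)+\frac12\sum_{l\in R_+\setminus\{i\}}\operatorname{sign}(g_l)G_{il}\ \ge\ 3\omega.
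\]
The law of $g_{-i}$ is within total variation $O(m\phi)$ of $\cN(0,I)$. With independent signs, the signed sum has variance at least $\omega^2/2$ and summands of size $O(\phi)$. Also $H_i(R)\ge-4h\omega$. The Berry--Esseen theorem gives
\[
\Pr[\cE]\ge e^{-Ch^2}-O(\phi/\omega+m\phi+1/m)=m^{-o(1)}.
\]

Let $|\xi|\le\phi$. Moving from $\xi_0$ to $\xi$ changes $\sum_{l\in A}G_{il}$ by at most $2\phi\beta|A\cap F_+|\le3\phi\sqrt{|A|}$. So on $\cE$, Lemma~\ref{lem:early} applies at $\xi$, with $H_i(S)\le-2h\omega$ and $V_i\ge2\omega$. By \eqref{eq:short} and the first bound in \eqref{eq:long},
\[
1/\log^4m\le M_i(\xi)\le Ch.
\]
By the second bound in \eqref{eq:long}, any time at which this maximum is attained is at least $t_0=1/(\omega\log^5m)$.

\paragraph{The slope.}
For $-\phi\le\xi<\xi'\le\phi$ we have the exact identity
\[
Y_i(t;\xi')-Y_i(t;\xi)=\beta(\xi'-\xi)\sum_{l\in F_+}c_l(t).
\]
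Thus $M_i$ is always nondecreasing in $\xi$. On $\cE$, at least $|F_+|/2$ of these coefficients equal $t$, and $|F_+|\ge k/2$. Evaluating at a maximizer for $\xi$ gives
\[
M_i(\xi')-M_i(\xi)\ge L:=(\xi'-\xi)\sqrt k\,t_0/4,\qquad\text{where }L=o(1).
\]
On $\cE$, the conditional law of $g_i$ given $g_{-i}$ is Gaussian with mean $O(m\phi)$ and variance $1+o(1)$. Its density on $[-M_i(\xi)-L,-M_i(\xi)]$ is at least $e^{-Ch^2}$.

So if we keep the law of $g$ fixed and replace $M_i(\xi)$ by $M_i(\xi')$ in \eqref{eq:f}, the probability falls by at least $m^{-o(1)}L$. The laws of $g$ at $\xi$ and at $\xi'$ are within total variation $C(\xi'-\xi)$. Since $1/\omega\ge m^{3/2}$, this error is of lower order, and
\[
f_i(S;\xi)-f_i(S;\xi')\ge m^{-o(1)}\frac{\sqrt k}{\omega}(\xi'-\xi).
\]

\paragraph{Conclusion.}
The number $f_i(D')$ depends on $\xi$ only through the variance $G_{ii}$, so it varies by at most $C\phi=o(\delta_*)$. The values of $\xi$ with $|f_i(S)-f_i(D')|<5\delta_*$ therefore lie in an interval of length $m^{o(1)}\delta_*\omega/\sqrt k$. The density of $\xi$ is at most $\sqrt d$. So this interval has probability at most $m^{o(1)}\delta_*\sqrt{m/k}=o(1)$.
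\end{proof}

\subsection{The gates survive training and recovery}

\begin{lemma}\label{lem:small}
For a suitable $\alpha_0>0$ and every $\alpha\le\alpha_0$, with probability $1-o(1)$ training on $D$ satisfies the following at time $\alpha T$.
\begin{enumerate}
\item For every positive example $i$ and positive neuron $j$, the preactivation $z_{ij}$ is nonzero. It has the sign of $z_i(T)$ in the single-neuron flow started from $w_j(0)/\alpha$.
\item All opposed gates are closed, all $|q_i|\le\eta$, and $p_l=1$ for all $l\in D_+\setminus B_D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix data satisfying Lemma~\ref{lem:data} and fix the vectors $w_j(0)/\alpha$. Let $\alpha\to0$. The paths $t\mapsto w_j(\alpha t)/\alpha$ are uniformly Lipschitz on $[0,T]$, and $q_i\to0$ and $r_i\to1$ uniformly. Every sequence of solutions has a subsequence along which these paths converge uniformly and the $s_{ij}$ converge weakly. For a positive neuron the limit solves \eqref{eq:single}. By Lemma~\ref{lem:unique}, this limit is almost surely unique and has $z_i(T)\ne0$. So item 1 and the bound $|q_i|\le\eta$ hold for all solutions once $\alpha$ is below an almost surely positive threshold. Choose $\alpha_0\le1/T$ so that it is below this threshold with probability at least $1-1/m$.

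With probability $1-o(1)$, the initialization is regular and all $|z_{ij}(0)|\le\alpha C_0\sqrt{\log m}$. Lemma~\ref{lem:flow} then closes every opposed gate before time $\alpha T$. By \eqref{eq:typical} and a union bound, with probability $1-o(1)$ every positive neuron is typical for every positive example. If $H_l(D)\ge h\omega$, then \eqref{eq:long} gives
\[
g_l+Y_l(T)\ge-C_0\sqrt{\log m}+(h-C)\log m-Ch>0.
\]
So $\tau_l<T$ in every positive neuron.
\end{proof}

\begin{lemma}\label{lem:maximal}
Let $K$ be a $b\times b$ matrix. Let $e:[0,\infty)\to\reals^b$ have coordinates whose absolute value and total variation are $O(1)$. Then
\[
\sum_i\sup_t|(Ke(t))_i|^2\le C\norm{K}^2\,b\log^2(2b).
\]
\end{lemma}

\begin{proof}
It suffices to take the supremum over a finite set of times. By the Jordan decomposition, we may assume that each coordinate is nondecreasing with values in $[0,C]$. Then $e(t)=\int_0^C\one_{\{l:e_l(t)>z\}}\,dz$. For a fixed $z$, these sets are prefixes of one ordering of the coordinates. Every prefix is a disjoint union of dyadic blocks, with at most one block of each size. Hence
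\[
\max_{\text{prefixes }P}|(K\one_P)_i|\le\sum_{\text{sizes}}\Big(\sum_{\text{blocks }J\text{ of that size}}(K\one_J)_i^2\Big)^{1/2}.
\]
As a vector in $i$, the term for each size has squared norm $\sum_J\norm{K\one_J}^2\le\norm{K}^2b$. There are $O(\log(2b))$ sizes. Apply Minkowski's inequality over the sizes and over $z$.
\end{proof}

We apply this to $K=(G-I)_{BB}$ with $|B|\le m^{1-a+o(1)}$. Lemma~\ref{lem:data} gives $\norm{K}\le2\phi\sqrt{|B|}$. So for every path $e$ as in the lemma, even one that depends on the data,
\begin{equation}\label{eq:count}
\#\Big\{i\in B:\ \sup_t|((G-I)_{BB}\,e(t))_i|>\frac\omega4\Big\}\le\frac{C\phi^2|B|^2\log^2m}{\omega^2}\le m^{1-2a+o(1)}.
\end{equation}

\begin{lemma}\label{lem:late}
Assume the events of Lemmas~\ref{lem:data} and~\ref{lem:hard}. Let $\cI\subseteq B\subseteq D_+$ with $|B|\le m^{1-a+o(1)}$. Start gradient flow on $D$ from a regular network in which all opposed gates are closed, all margins are within $O(\eta)$ of each other, and $p_l=1$ for $l\in D_+\setminus B$. Then for each positive neuron $j$, all but $m^{1-2a+o(1)}$ indices $i\in\cI$ have the following property. If $z_{ij}(0)<0$, then $z_{ij}(t)<0$ for all $t$, and $z_{ij}\le-\omega$ in the normalized limit.
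\end{lemma}

\begin{proof}
Opposed gates stay closed, so $\dot q_l/r_l=p_l+O(\eta)$. Fix a reference example $*\in D_+\setminus B$, and recall that $v_l=1/r_l$ is of order $1+t$.

First let $l\in D_+\setminus B$. Let $P$ be an antiderivative of $\ell'(0)/\ell'$. Then $\frac d{dt}P(q_l)=1+O(\eta)$, so $P(q_l)-P(q_*)=O(\eta(1+t))$. As a function of $P(q_l)$, the quantity $v_l$ has derivative $\chi(q_l)\le1$. Hence $r_l/r_*=1+O(\eta)$.

For any $l\in D_+$, \eqref{eq:v} gives $v_l(t)=(1+t)(A_l(t)+O(\eta))$, where
\[
A_l(t)=\frac{v_l(0)}{1+t}+\frac1{1+t}\int_0^t\chi(q_l)\,p_l.
\]
The integrand is nondecreasing and lies in $[1/40,1]$. So $A_l\ge1/40$, and $A_l$ is the sum of a bounded decreasing function and a bounded increasing function. It follows that $\rho_l=A_*/A_l$ has size and total variation $O(1)$, and that $r_l/r_*=\rho_l+O(\eta)$.

Put $e_l(t)=\rho_l(t)\one[z_{lj}(t)>0]-1$ for $l\in B$. Each aligned gate opens at most once, so \eqref{eq:count} applies to $e$. While $z_{ij}<0$ we have $s_{ij}=0$, and \eqref{eq:flow} together with item 2 of Lemma~\ref{lem:flow} gives
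\[
\dot z_{ij}=r_*\Big(H_i(D)+((G-I)_{BB}\,e(t))_i+O(\phi+\eta^2)\Big).
\]
For $i\in\cI$ we have $H_i(D)\le-2h\omega$. If $i$ is not counted in \eqref{eq:count}, the right side is at most $-2\omega r_*$. Then $z_{ij}$ stays negative, and its normalized limit is at most $-2\omega\lambda_*\le-\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:below}}

\begin{proof}
Item 1 follows from Lemmas~\ref{lem:data}, \ref{lem:init}, \ref{lem:recovery} and~\ref{lem:test}. For the other items, work on the events of Lemmas~\ref{lem:data}, \ref{lem:init}, \ref{lem:hard} and~\ref{lem:small}. Consider the gates $(i,j)$ with $i\in\cI$ and $j$ positive. Call such a gate \emph{early open} or \emph{early closed} according to its state at time $\alpha T$. By Lemmas~\ref{lem:flow} and~\ref{lem:recovery}, early open gates have activation at least $1-o(1)$ in $\theta_D$ and in every $\hat\theta_t$. We show that almost all early closed gates have activation zero in these networks.

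\paragraph{Training.}
Apply Lemma~\ref{lem:late} from time $\alpha T$, with $B=B_D$. Apart from $m^{1-2a+o(1)}$ exceptions per neuron, the early closed gates have $z_{ij}\le-\omega$ in $\theta_D$.

\paragraph{Ascent.}
Let $D=S$ and $B=B_S$. The case of $S'$ is identical. For $l\in F_+\setminus B$, the gate $(l,j)$ is open and $\lambda_l=1+O(\eta)$. For $l\in F_-$ it is closed. So \eqref{eq:ga} changes $z_{ij}$ by
\[
-\big(H_i(S)-H_i(R)\big)-((G-I)_{BB}\,e)_i+O(\eta^2),
\]
where $e_l=\lambda_l\one[z_{lj}>0]-1$ on $B\cap F$ and $e_l=0$ on $B\cap R$. The first term is $o(\omega)$. By \eqref{eq:count}, with another $m^{1-2a+o(1)}$ exceptions per neuron, we have $z_{ij}\le-\omega/2$ in $\hat\theta_0$.

\paragraph{Recovery.}
In $\hat\theta_0$, the opposed gates of retained examples have preactivation at most $O(\eta)$. By Lemma~\ref{lem:flow} they are all closed after time $O(\eta)$. During this time the margins remain $1+O(\eta)$. A negative preactivation moves at speed $O(\eta)$, so it changes by $O(\eta^2)=o(\omega)$. We can therefore apply Lemma~\ref{lem:late} from this time on, to the dataset $R$ and the set $B_S\cap R$. With a third set of $m^{1-2a+o(1)}$ exceptions per neuron, the early closed gates are closed in $\hat\theta_t$ for all $t\in[0,\infty]$.

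\paragraph{The test.}
The attacker draws $i$ uniformly from $\cI$, which has size at least $m^{1-a-o(1)}$. The expected fraction of neurons for which $i$ is exceptional is at most $m^{-a+o(1)}$. The lower bound on $k$ gives $\delta_*\ge m^{-a+\nu/6}$. By Markov's inequality, this fraction is at most $\delta_*/2$ with probability $1-o(1)$.

Given the data and $i$, the $n$ single-neuron flows are independent, and $n\delta_*^2\ge m^{\nu/3}$. By Hoeffding's inequality and Lemma~\ref{lem:small}, the fraction of early closed gates of $i$ is within $\delta_*/2$ of $f_i(D)$ with probability $1-o(1)$.

Every gate that is not exceptional has activation $0$ or at least $1-o(1)$. Changing its activation by $1/4$ does not move it across $1/2$. Hence every network $\theta'$ that the theorem allows, obtained from training on $D$, satisfies
\[
|\Phi_i(\theta')-f_i(D)|\le\delta_*.
\]
The same holds for the three shadow networks. By Lemma~\ref{lem:separation}, the value of the correct shadow network is within $2\delta_*$ of $\Phi_i(\theta')$, and the other two values are at distance at least $3\delta_*$. This proves item 2.

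By Markov's inequality, with probability $1-o(1)$ over the data, the conditional error probability of the attacker is $o(1)$ in each case. This proves item 3.
\end{proof}

\section{Proofs for Section~\ref{sec:bits}}\label{app:bits}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
With probability $1-o(1)$ the initialization is regular, so Lemmas~\ref{lem:flow} and~\ref{lem:recovery} apply. By Hoeffding's inequality, the following also holds with probability $1-o(1)$, for all $i\in R_+$. A fraction $1/2+o(1)$ of the positive neurons start with $z_{ij}<0$, and a fraction $1/4+o(1)$ start with both $(i,j)$ and $(0,j)$ closed. For a positive neuron $j$, during training,
\[
\dot z_{ij}=r_is_{ij}+r_0s_{0j}G_{i0}-\psi\sum_{l\in R_+\setminus\{i\}}r_ls_{lj}.
\]

Suppose that $G_{i0}>0$. If $(0,j)$ starts open, then $\dot z_{ij}\ge r_0(G_{i0}-320m\psi)\ge r_0G_{i0}/2$ for almost every $t$. Since $\int r_0=\infty$, the gate $(i,j)$ opens. By Lemma~\ref{lem:recovery}, $\Phi_i(\hat\theta_t)\le1/4+o(1)$ for all $t\in[0,\infty]$.

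Suppose that $G_{i0}<0$. If $z_{ij}(0)<0$, then $\dot z_{ij}\le0$ as long as $z_{ij}<0$. So $z_{ij}$ stays negative, and $c_{ij}=0$ in $\theta_S$. After the ascent step, the coefficient of $x_0$ in this neuron is still nonnegative. Hence $z_{ij}\le-\psi\sum_{l\in R_+}c_{lj}<0$ in $\hat\theta_0$. During recovery we again have $\dot z_{ij}\le0$. So $\Phi_i(\hat\theta_t)\ge1/2-o(1)$ for all $t\in[0,\infty]$.
\end{proof}

\end{document}
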